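# Wide Variational Autoencoders Train Down to the Decoder Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a variational autoencoder (VAE) can end at a solution that discards most of the information in the input. The role of local optima in this failure is understood for linear decoders. For nonlinear decoders, the known results concern collapsed solutions, global optima, or the size of the gradient. We bound the reconstruction error of *every* second-order stationary point of a Gaussian VAE with an unrestricted decoder and a fixed decoder variance $\gamma$. With data dimension $D$, latent dimension $K\ge1$, and encoder variances shared across inputs, the mean error is at most $\sqrt{e\gamma D}+(1+\sqrt e)\sqrt{\gamma K}$. The constant $e$ is optimal. A bound that vanishes with $\gamma$ also holds for input-dependent variances. Neither bound depends on the sample size. We then show that, for each fixed $K$, slightly perturbed gradient descent on polynomially wide networks reaches the first bound, and a version of the second, in polynomial time. The analysis isolates the interaction between the two networks and shows that it supplies negative curvature whenever reconstruction is poor.

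## 1 Introduction

A VAE [1, 2] trains an encoder and a decoder jointly by maximizing the evidence lower bound (ELBO). Its best-known failure is *posterior collapse*, in which the latent code carries little information about the input. Some collapse is intended by the objective, since details below the decoder's noise level are not worth encoding. The concern is that optimization may lose much more than this.

For linear decoders, Lucas et al. [3] reduced the question to probabilistic PCA. Dai, Wang and Wipf [4] then showed that a small nonlinearity can create a collapsed local minimum, and they identified bad local minima as a separate cause of collapse. The available convergence rates for nonlinear VAEs control only the gradient norm [5], which vanishes at collapse. This leaves an open problem: *can a nonlinear VAE with a narrow latent space be trapped at a reconstruction error far above its noise level, even when both networks are wide?*

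For a fixed decoder variance, **we bound the error at every second-order stationary point, and we show that perturbed gradient descent (GD) on wide networks reaches a small error in polynomial time**. The results hold even with one latent coordinate. With shared encoder variances, the worst stationary point has error about $\sqrt e$ times the norm of the decoder noise when $K\ll D$.

Our starting point is the analysis of Deep Operator Networks (DONs) by Cisneros-Velarde, Shrimali and Banerjee [6]. In a model built from two wide networks, each network has a vanishing Hessian, but a cross-interaction term between them survives. They obtain descent from smoothness together with convexity along restricted directions, on which this term is harmless. We keep both ingredients, using restricted convexity along the decoder. **The new step is to show that the cross-interaction term creates negative curvature whenever the reconstruction error is large.**

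**The difficulty with shared variances** is that no latent coordinate need be unused. A one-dimensional code can trace a curve through the data and miss everything transverse to it. We show that such a curve buckles at the wavelength of the encoder noise.

**The difficulty with input-dependent variances** is that each input has its own wavelength. We superpose perturbations across frequencies, at a cost logarithmic in the range of the variances.

Our guarantees concern reconstruction. We do not claim that training finds a global maximum of the ELBO.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 defines the models. Section 4 gives the optimization framework. Sections 5 and 6 treat the two variance models, Section 7 compares the analysis with that of DONs, and Section 8 concludes. All proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $e_j$ is a coordinate vector, and $\odot$ is the entrywise product. $C$ denotes a constant that depends only on $K$ and may change between occurrences.

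## 2 Related Work

**Landscapes of VAEs.** Linear VAEs are analyzed in [3, 7], and global optima of nonlinear VAEs in [8]. The collapsed local minimum of [4] uses a soft-thresholded affine decoder and a learned decoder variance. Li et al. [9] find the noise threshold at which the fully collapsed solution of a Gaussian VAE loses stability; see [10] for other VAE families. Instability of that solution does not say where training stops afterward. Our bounds cover all second-order stationary points.

The perturbations we use have antecedents in the critical temperature of deterministic annealing [11] and the folding instability of self-organizing maps [12]. The latter is also cited in connection with VAEs in [13].

**Optimization.** Surendran et al. [5] prove an $O(\log T/\sqrt T)$ rate for the squared gradient norm. For deep VAEs they assume bounded parameters and a floor on the encoder variance. We also use a floor, but we bound the error itself and prove that the iterates stay bounded.

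Wide networks have small Hessians, a property that a bottleneck destroys [14]. Infinite-width dynamics with a bottleneck are derived in [15, 16], without a bound on the error that training reaches. Restricted strong convexity for wide networks is due to [17]. Our saddle-escape proof adapts the coupling argument of Jin et al. [18], and our approximation lemma follows the Fourier and sampling method of Barron [19].

## 3 Learning Variational Autoencoders

### 3.1 The Objective

Let $x\in\mathbb R^D$ be drawn from the data distribution. The encoder produces
$$z=\mu(x)+\sigma(x)\odot\xi,\qquad \xi\sim\mathcal N(0,I_K).$$
The decoder is $\mathcal N(g(z),\gamma I_D)$ with $\gamma>0$ fixed. Up to a constant, the negative ELBO is
$$
\mathcal E(\mu,\sigma,g)=\mathbb E\,\ell(x,z)+\sum_{k=1}^K\mathbb E\Big[\frac{\mu_k^2+\sigma_k^2-1}{2}-\log\sigma_k\Big],
\qquad \ell(x,z)=\frac{\|g(z)-x\|^2}{2\gamma}. \tag{1}
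$$
In the *shared* model, $\sigma$ is a trainable vector that does not depend on $x$. In the *input-dependent* model it is a function of $x$. We write
$$\mathrm{Err}=\mathbb E\|g(z)-x\|,\qquad \mathrm{MSE}=\mathbb E\|g(z)-x\|^2,\qquad g^*(z)=\mathbb E[x\mid z].$$
The decoder noise has typical norm $\sqrt{\gamma D}$. A fully collapsed encoder has $\mathrm{Err}\ge\min_y\mathbb E\|x-y\|$, however small $\gamma$ is.

### 3.2 Unrestricted VAEs

Here $\mu$ and $g$, and $\sigma$ in the input-dependent model, are arbitrary measurable functions. We assume that $\mathcal E$, $\mathbb E\|x\|^4$ and $\mathbb E\|g(z)\|^4$ are finite.

**Definition 1 (Second-order stationary point).** Consider the lines $(\mu+t\dot\mu,\ \sigma+t\dot\sigma,\ g+t\psi)$ for which $\dot\mu/\sigma$, $\dot\sigma/\sigma$ and $\psi$ are bounded. In the shared model, $\dot\sigma$ is constant. The point is an *SOSP* if, along every such line, the first derivative of $\mathcal E$ at $t=0$ is zero and the second is nonnegative.

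Every local minimum is an SOSP.

### 3.3 Wide VAEs

The encoder $f(u;\cdot)$ and the decoder $g(v;\cdot)$ both have the form
$$
y\mapsto \frac1{\sqrt m}\sum_{j=1}^m a_j\,\phi(\langle w_j,\tilde y\rangle),\qquad \tilde y=(y,1). \tag{2}
$$
The output weights $a_j$ are vectors. The activation is the ELU: $\phi(t)=t$ for $t>0$ and $\phi(t)=e^t-1$ otherwise. For a floor $\sigma_0\in(0,1]$, the two models are as follows.

- *Shared:* $\mu(x)=f(u;x)$ and $\sigma=\sigma_0+\log(1+e^s)$. The vector $s\in\mathbb R^K$ is counted as part of $u$.
- *Input-dependent:* $(\mu(x),s(x))=f(u;x)$ and $\sigma(x)=\sigma_0+(1-\sigma_0)/(1+e^{-s(x)})$.

All parameters $\theta=(u,v)$ are trained on the objective (1), which we denote by $\mathcal L(\theta)$. There is no weight decay.

**Assumption 1 (Data).** The data distribution is uniform on distinct points $x_1,\dots,x_n$ in the unit ball, and $\gamma\le1$.

**Assumption 2 (Initialization).** All network weights are independent $\mathcal N(0,1)$. In the shared model, $s$ starts at $0$.

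Let $\lambda_0$ be the least eigenvalue of the matrix with entries $\mathbb E_w[\phi(\langle w,\tilde x_i\rangle)\phi(\langle w,\tilde x_j\rangle)]$, where $w$ is standard Gaussian. Distinctness implies $\lambda_0>0$ (Appendix C.1). Given $\varepsilon\in(0,1)$, put
$$
N=\max\{2,n,D,\gamma^{-1},\sigma_0^{-1},\lambda_0^{-1},\varepsilon^{-1}\},\qquad
P=N\log m,\qquad
G=2\sqrt{\log\frac{6n}{\gamma\sigma_0^2}} .
$$

## 4 Optimization Convergence Framework

Let $\mathcal L:\mathbb R^p\to[0,\infty)$ be continuously differentiable, with $\theta=(u,v)$. We study
$$
\theta_{t+1}=\theta_t-\eta\big(\nabla\mathcal L(\theta_t)+\chi_t\big)+\zeta_t. \tag{3}
$$
The $\zeta_t$ are independent and uniform on the ball of radius $\varsigma$. The optional gradient error $\chi_t$ satisfies $\|\chi_t\|\le\varsigma^2$. It may depend on $\theta_0,\dots,\theta_t$ and on randomness independent of the perturbations.

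Fix $\Lambda\ge\mathcal L(\theta_0)+2$ and $R>0$, and let
$$\mathcal B=\{\theta:\ \mathcal L(\theta)\le\Lambda,\ \|\theta-\theta_0\|\le R\}.$$

**Condition 1 (Restricted convexity).** There are a function $\Gamma\ge0$ and numbers $R_*,\varepsilon_1\ge0$ such that every $\theta=(u,v)\in\mathcal B$ admits a $v^*$ with
$$\|v^*-v_0\|\le R_*,\qquad \langle\nabla_v\mathcal L(\theta),v-v^*\rangle\ge\Gamma(\theta)-\varepsilon_1 .$$

**Condition 2 (Smoothness).** There are $\beta\ge1$, $\nu\in[0,1]$ and symmetric matrices $H(\theta)$ such that $\|\nabla\mathcal L\|\le\beta$ and $\|H\|\le\beta$ on $\mathcal B$. Moreover, if the ball $B(\theta,r)$ lies in $\mathcal B$, then for all $\theta',\theta''$ in that ball,
$$\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta'')-H(\theta)(\theta'-\theta'')\|\le(\beta r+\nu)\|\theta'-\theta''\|.$$

**Theorem 1 (Convergence).** Assume Conditions 1 and 2. Let $\kappa,\varsigma\in(0,1]$ and $\eta\le1/(4\beta^2)$. Put $\iota=2\log(9\sqrt p/\varsigma)$ and $\tau=1+\lceil\iota/(\eta\kappa)\rceil$. Suppose that $T\ge\tau$ and
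$$
R\ge2\sqrt{\eta T\Lambda}+2,\qquad \nu\le\frac1{12\eta\tau},\qquad \varsigma\le\frac1{48\beta T^2\sqrt p}.
$$
Then $\theta_0,\dots,\theta_{2T}\in\mathcal B$. For $t$ uniform on $\{0,\dots,T-1\}$,
$$
\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\Lambda}{\eta T},\qquad
\mathbb E\,\Gamma(\theta_t)\le\varepsilon_1+R_*\sqrt{\frac{2\Lambda}{\eta T}}+\frac\Lambda T+\frac{4R\varsigma}\eta,
$$
$$
\Pr\big[\lambda_{\min}(H(\theta_t))\le-\kappa\big]\le\frac{10^5\Lambda\beta^2(\iota/\kappa)^4}{\eta T}.
$$

For VAEs, $\Gamma$ will measure the distance from the best decoder for the current encoder.

**Theorem 2 (Restricted convexity and smoothness for VAEs).** Consider either wide model under Assumptions 1 and 2, with $R=m^{1/8}$. There are $\Lambda=N^C$ and $\beta=P^C$ with the following property. For every $c>0$ there is a constant $C(c)$ such that, if $m\ge N^{C(c)}$, then with probability at least $1-\varepsilon/2$:

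1. $\mathcal L(\theta_0)\le\Lambda-2$.
2. Condition 1 holds with $\Gamma=\mathbb E\|g(z)-g^*(z)\|^2/(2\gamma)$, $\varepsilon_1=P^{-c}$ and $R_*=P^{C(c)}$.
3. Condition 2 holds with $\nu=\beta m^{-1/3}$.

**Remark 1 (What width provides).** A larger width decreases $\nu$ and increases $R$, which allows a longer training horizon. It also lets the decoder follow $g^*$ as the codes move. The constant $\beta$ grows only polylogarithmically in $m$, because the latent noise smooths the objective.

## 5 Optimization Analysis for Shared Variances

We first describe the landscape. The data distribution may be discrete or continuous.

**Theorem 3 (Landscape, shared variances).** For all $K\ge1$ and $\gamma>0$, every SOSP of the unrestricted shared model satisfies
$$
\mathrm{Err}\le\sqrt{e\gamma D}+(1+\sqrt e)\sqrt{\gamma K}.
$$

**Proposition 1 (Sharpness).**

(a) For $K=1$ and each $\sigma\in(0,1)$, there are Gaussian data and an SOSP with $\mathrm{Err}\ge(1-o(1))\sqrt{e^{1-\sigma^2}\gamma D}$ as $D\to\infty$. Hence the leading constant in Theorem 3 is optimal.

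(b) For data uniform on $\{\pm\sqrt\gamma\}^D$, every global minimizer of (1) has $\mathrm{Err}=\sqrt{\gamma D}$.

Training attains the bound of Theorem 3.

**Theorem 4 (Training, shared variances).** Consider the wide shared model under Assumptions 1 and 2, with $4nG\sigma_0\le1$. For every $m\ge N^C$ there are $\eta\ge P^{-C}$ and $T\le P^C$ such that the following holds. Run (3) with $\varsigma=1/m$, and draw $t$ uniformly from $\{0,\dots,T-1\}$. With probability at least $1-\varepsilon$,
$$
\mathrm{Err}(\theta_t)\le\sqrt{e\gamma D}+(1+\sqrt e)\sqrt{\gamma K}+\varepsilon .
$$

The condition on $\sigma_0$ only asks that the floor be a small enough inverse polynomial.

**Remark 2 (Sampled gradients).** On $\mathcal B$, the reparameterization estimator of $\nabla\mathcal L$ has second moment polynomial in $m$. By Chebyshev's inequality, polynomially many samples per step give $\|\chi_t\|\le\varsigma^2$ throughout, except with probability $\varepsilon$. The total running time is therefore polynomial for fixed $K$.

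## 6 Optimization Analysis for Input-Dependent Variances

**Theorem 5 (Landscape, input-dependent variances).** Suppose that $\|x\|\le1$ almost surely. For every $K\ge1$, each SOSP of the unrestricted input-dependent model with $0<\sigma_-\le\sigma_1(x)\le\sigma_+<\infty$ satisfies
$$
\mathrm{MSE}\le3\big(\gamma D\log(1+\sigma_+/\sigma_-)\big)^{1/4}.
$$

During training, some variances may sit near the floor or the cap, where stationarity in $\sigma$ says little. We replace it by an identity for the second moment of the code.

**Theorem 6 (Training, input-dependent variances).** Consider the wide input-dependent model under Assumptions 1 and 2. With $m,\eta,T,\varsigma,t$ as in Theorem 4, the following holds at $\theta_t$ with probability at least $1-\varepsilon$:
$$
\mathrm{MSE}\le3\big((1+\mathbb Ez_1^2)\,\gamma D\log(1+1/\sigma_0)\big)^{1/4},
\qquad \mathbb Ez_1^2\le4n^2G^2 .
$$

An inverse-polynomial choice of $\gamma$ thus gives any desired reconstruction error in polynomial time.

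## 7 Comparison between VAEs and Deep Operator Networks

| | DONs [6] | VAEs |
|---|---|---|
| Coupling of the networks | Inner product | Composition through a noisy code |
| Restricted convexity | On a set of directions | Along the decoder |
| Cross-interaction term | Controlled by sign constraints | Supplies negative curvature |
| Iterates near initialization | Assumed | Proved |

In both settings, width removes the curvature inside each network and leaves their interaction. For VAEs that interaction is needed for progress. At full collapse the gradient of (1) vanishes, and neither network can lower the objective alone.

Nonlinearity is needed as well. The error of a linear VAE is at least the mean distance of the data from the best $K$-dimensional affine subspace, even as $\gamma\to0$. The bound in Theorem 4 tends to zero with $\gamma$ and $\varepsilon$, already for $K=1$.

## 8 Conclusion

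At a fixed decoder variance, second-order stationarity forces a nonlinear VAE to reconstruct its data, and wide networks find such solutions efficiently. For shared variances the bound has the optimal leading constant.

Several questions remain. We do not know whether the exponent $1/4$ in Theorem 5 can be improved, or whether the factor $\mathbb Ez_1^2$ in Theorem 6 can be removed. The training theorems use one hidden layer per network, a variance floor and small perturbations, and their polynomial degree depends on $K$. A learned decoder variance is not covered.

## Appendix A. Optimization Convergence Analysis for Section 4

**Proof of Theorem 1.** The combined perturbation $\zeta_t-\eta\chi_t$ has norm at most $2\varsigma$.

*Descent and localization.* Suppose that $\mathcal L(\theta_t)\le\Lambda-1$ and $\|\theta_t-\theta_0\|\le R-1$. Since $\|\nabla\mathcal L\|\le\beta$ on $\mathcal B$, continuity along segments gives $B(\theta_t,1/\beta)\subseteq\mathcal B$. The gradient is $3\beta$-Lipschitz on this ball, and the step has length at most $\eta\beta+2\varsigma\le1/\beta$. Hence
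$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2+2\beta\varsigma .$$
We have $4T\beta\varsigma\le1$. Induction and Cauchy–Schwarz therefore give, for $t\le2T$,
$$
\mathcal L(\theta_t)\le\Lambda-1,\qquad
\sum_{j<t}\eta\|\nabla\mathcal L(\theta_j)\|^2\le2\Lambda,\qquad
\|\theta_t-\theta_0\|\le2\sqrt{\eta T\Lambda}+1\le R-1. \tag{4}
$$
This proves the localization and the gradient bound.

*The bound on $\Gamma$.* Expanding the square gives
$$\|v_{t+1}-v_0\|^2\le\|v_t-v_0\|^2-2\eta\langle\nabla_v\mathcal L(\theta_t),v_t-v_0\rangle+\eta^2\|\nabla\mathcal L(\theta_t)\|^2+8R\varsigma .$$
By Condition 1, the inner product is at least $\Gamma(\theta_t)-\varepsilon_1-R_*\|\nabla\mathcal L(\theta_t)\|$. Sum over $t<T$, divide by $2\eta T$, and use (4).

*Negative curvature.* Condition on the past up to $\theta_t$. Suppose that $H=H(\theta_t)$ has least eigenvalue $-\lambda\le-\kappa$, with unit eigenvector $\hat e$. Put $q=1+\eta\lambda=\|I-\eta H\|$ and $r=1/(12\beta\eta\tau)\le1/\beta$.

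Couple two runs by reflecting $\zeta_t$ across $\hat e^\perp$ and sharing all other randomness. Let $d_j$ be their difference at time $t+j$, so that $d_1=2\langle\zeta_t,\hat e\rangle\hat e$. One coordinate of a uniform point in the unit ball has density at most $\sqrt p$. Thus $\|d_1\|\ge\varsigma/(2\sqrt p)$ with probability at least $1/2$.

On this event, suppose that both runs stay in $B(\theta_t,r)$ for $\tau$ steps. Condition 2 gives
$$d_{j+1}=(I-\eta H)d_j+\eta b_j,\qquad \|b_j\|\le\frac{\|d_j\|}{6\eta\tau}+2\varsigma^2 .$$
We claim that $\|d_j-q^{j-1}d_1\|\le\frac12q^{j-1}\|d_1\|$ for $j\le\tau$. If this holds up to $j<\tau$, then unrolling the recursion gives
$$\|d_{j+1}-q^jd_1\|\le q^{j-1}\big(\tfrac14\|d_1\|+2\eta\tau\varsigma^2\big)\le\tfrac12q^j\|d_1\|,$$
which proves the claim. It follows that $\|d_\tau\|\ge\frac12e^{\iota/2}\varsigma/(2\sqrt p)=9/4>2r$, a contradiction.

The two runs have the same law, so each leaves the ball with probability at least $1/4$. Since $2\tau\varsigma\le r/2$, a run that leaves satisfies
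$$\sum_{j<\tau}\eta\|\nabla\mathcal L(\theta_{t+j})\|^2\ge\frac{r^2}{4\eta\tau}.$$
Take expectations and sum over $t<T$. Each time index is counted at most $\tau$ times, so (4) yields
$$\sum_{t<T}\Pr[\lambda_{\min}(H(\theta_t))\le-\kappa]\le\frac{32\Lambda\eta\tau^2}{r^2}=\frac{4608\Lambda\beta^2(\eta\tau)^4}{\eta}.$$
Finally, $\eta\tau\le2\iota/\kappa$. ∎

## Appendix B. Landscape Analysis

### B.1 Derivatives of the Objective

We differentiate the Gaussian density of $z$ given $x$, so $g$ need not be smooth. Along the lines of Definition 1, for small $t$, the density ratio and its first two derivatives are dominated by a square-integrable function of $\xi$. Since $\ell$ is square-integrable, we may differentiate under the expectation.

Write $\mathbb E_\xi$ for expectation given $x$, and define
$$
F_k(x)=\sigma_k^{-1}\mathbb E_\xi[\xi_k\ell]+\mu_k,\qquad
h_k(x)=\mathbb E_\xi[(\xi_k^2-1)\ell]+\sigma_k^2,\qquad \bar h_k=\mathbb Eh_k(x).
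$$
The first derivative of $\mathcal E$ is
$$
\sum_k\mathbb E\Big[\dot\mu_kF_k+\frac{\dot\sigma_k}{\sigma_k}(h_k-1)\Big]+\frac1\gamma\mathbb E\langle\psi(z),g(z)-x\rangle. \tag{5}
$$
At an SOSP we therefore have $g=g^*$ and $\bar h_k=1$.

A *test* is a pair $(\delta,\psi)$, where $\delta$ is a scalar function of $x$. It represents the direction $\dot\mu=\sigma_1\delta e_1$, $\dot\sigma=0$, $\dot g=\psi$. The second derivative along a test is
$$
Q(\delta,\psi)=\mathbb E[\delta^2h_1]+\frac1\gamma\mathbb E\|\psi(z)\|^2+\frac2\gamma\mathbb E\big[\delta\,\xi_1\langle\psi(z),g(z)-x\rangle\big]. \tag{6}
$$
The last term is the encoder–decoder interaction.

When $g$ is smooth with the required integrable derivatives, Gaussian integration by parts gives
$$
F_k=\mathbb E_\xi\partial_k\ell+\mu_k,\qquad h_k=\sigma_k^2\,\mathbb E_\xi\partial_k^2\ell+\sigma_k^2, \tag{7}
$$
where $\partial_k=\partial/\partial z_k$. We will also use the identity
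$$
\sum_{\vartheta\in\{0,\pi/2\}}\sin(\alpha+\vartheta)\cos(\alpha+y+\vartheta)=-\sin y. \tag{8}
$$

### B.2 Shared Variances

**Lemma 1.** Suppose that $\sigma$ is shared and $g=g^*$. There are $2D$ bounded tests and a number $\bar w\ge0$ such that
$$
\sum Q=\bar h_1+1-\frac{2\bar w}{\sqrt{\gamma D}},\qquad
\mathrm{Err}\le\sqrt e\,\bar w+(1+\sqrt e)\Big(\gamma\sum_k\bar h_k\Big)^{1/2}.
$$

*Proof.* Put $w(x)=\mathbb E_\xi[\xi_1\sin\xi_1\,(g^*(z)-x)]$ and $\bar w=\mathbb E\|w(x)\|$. Let $\hat w(x)$ be a unit vector with $\langle\hat w,w\rangle=\|w\|$. For $j\le D$ and $\vartheta\in\{0,\pi/2\}$, take
$$
\delta(x)=\hat w_j(x)\sin\Big(\frac{\mu_1(x)}{\sigma_1}+\vartheta\Big),\qquad
\psi(z)=\sqrt{\frac\gamma D}\;e_j\cos\Big(\frac{z_1}{\sigma_1}+\vartheta\Big).
$$
Then $\sum\delta^2=1$ and $\sum\|\psi\|^2=\gamma$. By (8), $\sum\delta\psi=-\sqrt{\gamma/D}\,\hat w\sin\xi_1$. Substituting into (6) proves the identity.

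For the inequality, let $b(x)=\mathbb E_\xi g^*(z)-x$ and $V(x)=\mathbb E_\xi\|g^*(z)-\mathbb E_\xi g^*(z)\|^2$. We have $\mathbb E[\xi_1\sin\xi_1]=e^{-1/2}$ and $\mathbb E[\xi_1^2\sin^2\xi_1]\le1$. Hence $\|w-e^{-1/2}b\|\le\sqrt V$, and
$$\mathbb E_\xi\|g^*(z)-x\|\le\|b\|+\sqrt V\le\sqrt e\,\|w\|+(1+\sqrt e)\sqrt V .$$

It remains to bound $\mathbb EV$. The function $g^*$ is smooth, with
$$
\partial_kg^*=-\sigma_k^{-1}\operatorname{Cov}(x,\xi_k\mid z),\qquad
\partial_k^2g^*=\sigma_k^{-2}\,\mathbb E\big[(x-g^*)(\xi_k-\mathbb E[\xi_k\mid z])^2\mid z\big].
$$
Both are square-integrable by Hölder's inequality, so (7) applies. Now
$$\gamma\,\partial_k^2\ell=\|\partial_kg^*\|^2+\langle g^*-x,\partial_k^2g^*\rangle,$$
and the last term has mean zero given $z$. Because $\sigma_k$ is shared, it follows that
$$\bar h_k=\frac{\sigma_k^2}\gamma\,\mathbb E\|\partial_kg^*\|^2+\sigma_k^2 .$$
The Gaussian Poincaré inequality gives $\mathbb EV\le\sum_k\sigma_k^2\,\mathbb E\|\partial_kg^*\|^2\le\gamma\sum_k\bar h_k$. ∎

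**Proof of Theorem 3.** At an SOSP, $\bar h_k=1$ and $\sum Q\ge0$. Lemma 1 gives $\bar w\le\sqrt{\gamma D}$, and the bound follows. ∎

**Proof of Proposition 1.** (a) Let $x=(x_1,y)$ have independent parts $x_1\sim\mathcal N(0,\gamma/\sigma^2)$ and $y\sim\mathcal N(0,c\gamma I_{D-1})$, where $c=e^{1-\sigma^2}$. Put $\varrho=\sqrt{1-\sigma^2}$ and $X=\sigma x_1/\sqrt\gamma$. Consider the point with encoder standard deviation $\sigma$ and
$$\mu=\varrho X,\qquad g(z)=\big(\varrho\sqrt\gamma\,z/\sigma,\ 0\big).$$
Its error is at least $\mathbb E\|y\|=(1-o(1))\sqrt{c\gamma D}$. We show that it is an SOSP.

Write $\mathcal E=\mathcal E_1+\mathbb E\|g_\perp(z)-y\|^2/(2\gamma)$, where $\mathcal E_1$ contains the KL term and the first output coordinate. At our point, the model for $x_1$ is its true law and the encoder is the exact posterior. The variational inequality and Gibbs' inequality then show that the point minimizes $\mathcal E_1$ globally. Also $h_1=1$, by (7).

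Given a direction, write $\dot\mu=\mathbb E[\dot\mu\mid x_1]+\sigma\delta$. The coefficients of the second derivative of $\mathcal E_1$ depend on $x$ only through $x_1$. That derivative is therefore $\mathbb E\delta^2$ plus its value along the direction with $\dot\mu$ replaced by $\mathbb E[\dot\mu\mid x_1]$. The latter value is nonnegative by minimality.

Since $y$ is centered and independent of $(x_1,\xi)$, the remaining part of $\mathcal E$ has first derivative zero and second derivative
$$\frac1\gamma\mathbb E\|\psi_\perp\|^2-\frac2\gamma\mathbb E\big[\delta\langle y,\Psi\rangle\big],\qquad \Psi=\mathbb E[\xi\psi_\perp(z)\mid x_1].$$
For the Hermite polynomials,
$$\mathbb E[\xi\,\mathrm{He}_j(\varrho X+\sigma\xi)\mid X]=\sigma j\varrho^{j-1}\mathrm{He}_{j-1}(X).$$
Expanding $\psi_\perp$ in this basis gives
$$\mathbb E\|\Psi\|^2\le\max_{j\ge1}j\sigma^2(1-\sigma^2)^{j-1}\;\mathbb E\|\psi_\perp\|^2\le c^{-1}\,\mathbb E\|\psi_\perp\|^2 .$$
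Hence $\mathbb E\langle y,\Psi\rangle^2\le\gamma\,\mathbb E\|\psi_\perp\|^2$. By Cauchy–Schwarz, the total second derivative is at least
$$\Big(\sqrt{\mathbb E\delta^2}-\sqrt{\mathbb E\|\psi_\perp\|^2/\gamma}\Big)^2\ge0 .$$

(b) The variational inequality and Jensen's inequality give
$$\mathcal E\ge-\log\mathbb E_{z\sim\mathcal N(0,I)}\,\mathbb E_x\,e^{-\|x-g(z)\|^2/(2\gamma)}.$$
For any $y\in\mathbb R^D$,
$$\mathbb E_xe^{-\|x-y\|^2/(2\gamma)}=e^{-D/2}\prod_je^{-y_j^2/(2\gamma)}\cosh(y_j/\sqrt\gamma)\le e^{-D/2},$$
with equality only at $y=0$. The point $\mu=0$, $\sigma=1$, $g=0$ has $\mathcal E=D/2$. So every global minimizer has $g=0$ almost everywhere, and $\mathrm{Err}=\sqrt{\gamma D}$. ∎

### B.3 Input-Dependent Variances

**Lemma 2.** Suppose that $\|x\|\le1$, $g=g^*$ and $\sigma_-\le\sigma_1(x)\le\sigma_+$. Let $A>0$, and put
$$L=\log(1+\sigma_+/\sigma_-),\qquad W=(\gamma ADL)^{-1/4}.$$
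If $\mathrm{MSE}>2.9/W$, there is a finite measure $\Pi$ on bounded tests such that
$$\int Q\,d\Pi\le\frac{W^2}2\,(\bar h_1-1.3A).$$

*Proof.* Put $t_0=W\sqrt{\gamma A/(2DL)}$ and $\omega_0=W/\sigma_+$. For $0\le\omega\le W/\sigma_-$, $j\le D$ and $\vartheta\in\{0,\pi/2\}$, take
$$
\delta(x)=x_j\,\sigma_1\Big(1-\frac{\omega\sigma_1}W\Big)_+\sqrt{\omega+\omega_0}\;\sin(\omega\mu_1+\vartheta),\qquad
\psi(z)=-\frac{t_0\,e_j}{\sqrt{\omega+\omega_0}}\cos(\omega z_1+\vartheta).
$$
Use Lebesgue measure in $\omega$ and counting measure in $j$ and $\vartheta$.

*First term of (6).* Substituting $y=\omega\sigma_1(x)$ gives
$$\int\delta(x)^2\,d\Pi\le\int_0^W(1-y/W)^2(y+W)\,dy=\tfrac5{12}W^2 .$$
Add one test with $\psi=0$ and unit mass, chosen so that $\int\delta(x)^2d\Pi=W^2/2$ for every $x$. The first term then integrates to $W^2\bar h_1/2$.

*Second term.* It integrates to $t_0^2DL/\gamma=W^2A/2$.

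*Third term.* By (8) and the same substitution,
$$
\xi_1\int\delta(x)\psi(z)\,d\Pi=t_0\,x\,\xi_1\int_0^W\Big(1-\frac yW\Big)\sin(y\xi_1)\,dy=t_0\,x\Big(1-\frac{\sin W\xi_1}{W\xi_1}\Big).
$$
Since $\mathbb E\langle g^*,g^*-x\rangle=0$, we have $\mathbb E\langle x,g^*-x\rangle=-\mathrm{MSE}$. Moreover,
$$\mathbb E\Big(\frac{\sin W\xi_1}{W\xi_1}\Big)^2\le\frac1{\sqrt{2\pi}}\cdot\frac\pi W\le\frac{1.26}W .$$
By Cauchy–Schwarz, the third term integrates to at most
$$\frac{2t_0}\gamma\Big(-\mathrm{MSE}+\sqrt{1.26\,\mathrm{MSE}/W}\Big)\le-\frac{t_0}\gamma\Big(\mathrm{MSE}-\frac{1.26}W\Big).$$
Finally, $t_0/\gamma=W^3A/\sqrt2$. Adding the three terms gives
$$\int Q\,d\Pi\le\frac{W^2}2\Big(\bar h_1+A-\sqrt2A\,(W\cdot\mathrm{MSE}-1.26)\Big),$$
and $\sqrt2\,(2.9-1.26)>2.3$. ∎

**Proof of Theorem 5.** At an SOSP, $\bar h_1=1$ and $Q\ge0$ for every bounded test. Apply Lemma 2 with $A=1$. ∎

### B.4 The Second Moment of the Code

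The next lemma does not require stationarity in $\sigma$.

**Lemma 3.** Under Assumption 1, suppose that $g=g^*$ and all $\sigma_k(x_i)\ge\sigma_0$. Then
$$\bar h_k=\mathbb Ez_k^2-\mathbb E[\mu_kF_k].$$
If also $\max_i|F_k(x_i)|\le\sigma_0/2$, then $\mathbb Ez_k^2\le4n^2G^2\bar\sigma^2$, where $\bar\sigma=\max_i\sigma_k(x_i)$.

*Proof.* Here $g^*$ is smooth and its derivatives grow polynomially. Also
$$\mathbb E[\partial_k\ell\mid z]=\gamma^{-1}\big\langle\partial_kg^*,\ \mathbb E[g^*-x\mid z]\big\rangle=0. \tag{9}$$
Multiply by $z_k=\mu_k+\sigma_k\xi_k$ and take expectations. By (7) and Gaussian integration by parts,
$$0=\mathbb E[\mu_k(F_k-\mu_k)]+\mathbb E[h_k-\sigma_k^2].$$
This is the first claim.

For the second, note that $\partial_kg^*=-\operatorname{Cov}(x,\xi_k/\sigma_k(x)\mid z)$. Thus $\mathbb E\|\partial_kg^*\|^2\le\sigma_0^{-2}$ and $\mathbb E|\partial_k\ell|^2\le4/(\gamma\sigma_0)^2$.

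Sort the numbers $\mu_k(x_i)$, and split them into clusters at every gap of length at least $2G\bar\sigma$. Fix a cluster $S$. Let $I(z)$ indicate that $z_k$ is at distance less than $G\bar\sigma$ from the interval spanned by $S$. Then $I(z)=\mathbf 1\{x\in S\}$ unless $|\xi_k|\ge G$. By (7) and (9),
$$
\frac1n\Big|\sum_{i\in S}(F_k-\mu_k)(x_i)\Big|
=\Big|\mathbb E\big[(\mathbf 1\{x\in S\}-I(z))\,\partial_k\ell\big]\Big|
\le\frac{2\sqrt2}{\gamma\sigma_0}e^{-G^2/4}\le\frac{\sigma_0}{2n}.
$$
So the mean of each cluster is within $\sigma_0$ of zero. Its diameter is at most $2(n-1)G\bar\sigma$. Hence $|\mu_k(x_i)|\le(2n-1)G\bar\sigma$ for all $i$, and the claim follows. ∎

## Appendix C. Analysis for Wide Networks

For each $c$, the inequality $P^c\le m^{1/100}$ holds once $m\ge N^{C(c)}$. We use this fact repeatedly.

Let $\mathcal G$ be the space of continuous maps $\mathbb R^K\to\mathbb R^D$ with finite norm
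$$\|g\|_{\mathcal G}=\sup_z\frac{\|g(z)\|}{1+\|z\|^2}.$$
Write $\mathcal L=\mathcal E\circ\Phi$, where $\Phi(\theta)=(\mu,s,g)$. The encoder outputs are evaluated on the data and carry the Euclidean norm, and $g$ carries the norm of $\mathcal G$. Derivatives are denoted by $\mathrm d$.

### C.1 Bounds on the Networks

The ELU satisfies $|\phi(t)|\le|t|$, and both $\phi$ and $\phi'$ are $1$-Lipschitz. Also $\phi-\phi'=t_+-1$. In the sense of distributions, therefore,
$$\phi''-\phi'''=\delta_0, \tag{10}$$
where $\delta_0$ is the Dirac mass.

This shows that $\lambda_0>0$. Indeed, a null vector $(c_i)$ would give $\sum_ic_i\phi(\langle w,x_i\rangle+b)=0$ for all $w$ and $b$. Choose $w$ that separates the data, and apply $\partial_b^2-\partial_b^3$ to get $c_i=0$ for all $i$.

**Lemma 4.** If $m\ge N^C$, the following hold with probability at least $1-\varepsilon/4$, for all $\theta,\theta'$ within distance $R=m^{1/8}$ of $\theta_0$.

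(a) $\|g\|_{\mathcal G}\le m$, $\ \|\mathrm d\Phi(\theta)\|\le P^C$, and $\|\mathrm d\Phi(\theta)-\mathrm d\Phi(\theta')\|\le m^{-1/3}\|\theta-\theta'\|$.

(b) The Jacobian of $u\mapsto(\mu,s)$ has a right inverse of norm at most $2N$.

(c) $\mathcal L(\theta_0)\le N^C$.

*Proof.* (a) Except with probability $1/m$, all initial weights are at most $C\log m$ in absolute value. In the ball, the root mean squares of $\|a_j\|$ and $\|w_j\|$ over $j$ are then at most $P^C$. Their maxima are at most $P^C+R$. In particular, $\|g\|_{\mathcal G}\le\sqrt m\,P^C\le m$.

The derivative of (2) along a unit direction is
$$\frac1{\sqrt m}\sum_j\Big[\dot a_j\,\phi(\langle w_j,\tilde y\rangle)+a_j\,\phi'(\langle w_j,\tilde y\rangle)\langle\dot w_j,\tilde y\rangle\Big].$$
By Cauchy–Schwarz its norm is at most $P^C\|\tilde y\|$. Its change between $\theta$ and $\theta'$ is at most
$$m^{-1/2}\,(2+P^C+R)\,\|\tilde y\|^2\,\|\theta-\theta'\|.$$
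This proves (a), since $R/\sqrt m=m^{-3/8}$.

(b) Consider the encoder feature matrix with entries $m^{-1/2}\phi(\langle w_j,\tilde x_i\rangle)$. At initialization, each entry of its Gram matrix has variance at most $12/m$. By Chebyshev's inequality, the Gram matrix has least eigenvalue at least $3\lambda_0/4$, except with probability $\varepsilon/16$. Within the ball, the feature matrix moves by at most $R\sqrt{2n/m}$. Its least singular value therefore stays above $\sqrt{\lambda_0}/2$. The output weights, together with $s$ in the shared model, provide the right inverse.

(c) Over the initialization, $\mathbb E\|f(u_0;x_i)\|^2\le4K$ and $\mathbb E\|g(v_0;z)\|^2\le D(1+\|z\|^2)$. The two networks are independent, and initially $\sigma_0\le\sigma_k\le2$. Thus $\mathbb E\mathcal L(\theta_0)\le N^C$, and Markov's inequality applies. ∎

Fix $\Lambda=N^C$ large enough that $\mathcal L(\theta_0)\le\Lambda-2$ on this event.

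### C.2 Bounds on the Objective

Define the weighted norm
$$\|\psi\|_*^2=\mathbb E\big[(1+\|\xi\|)^6\|\psi(z)\|^2\big],$$
using the encoder at the current $\theta$. Let $B_\rho$ be the centered ball of radius $\rho$ in $\mathbb R^K$.

**Lemma 5.** On $\mathcal B$, all $|\mu_k(x_i)|$ and $\sigma_k(x_i)$ are at most $N^C$. There is a radius $\rho=N^C\log m$ such that, whenever $\|\psi\|_{\mathcal G}\le3m$,
$$
\|\psi\|_*^2\le P^C\min\big\{\mathbb E\|\psi(z)\|^2,\ \|\psi\|^2_{L^2(B_\rho)}\big\}+\frac1m. \tag{11}
$$
The first three derivatives of $\mathcal E$ at $\Phi(\theta)$ have norm at most $P^C$.

*Proof.* Each KL summand is at least $\mu_k^2/2+(\sigma_k-1)^2/2$. This gives the first claim. It also gives $\|\psi\|_*\le N^C\|\psi\|_{\mathcal G}$.

For (11), split the expectation according to whether $\|\xi\|\le\log m$. The tail contributes at most $m^2N^Ce^{-(\log m)^2/8}\le1/m$. On the main event, the weight is at most $(1+\log m)^6$ and $z\in B_\rho$. The density of $z$ is at most $\sigma_0^{-K}$. This proves (11).

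Since $\mathrm{MSE}\le2\gamma\Lambda$, (11) gives $\|g\|_*\le P^C$. A derivative of order at most three of the Gaussian density in $(\mu,s)$ equals that density times a polynomial in $\xi$. The polynomial has degree at most six and coefficients at most $N^C$. The function $\ell$ is quadratic in $g$. So each derivative of the reconstruction term along unit directions is bounded by $N^C$ times a product of two weighted norms, each at most $P^C$. The derivatives of the KL term are at most $N^C$. ∎

### C.3 Approximation by the Decoder

**Lemma 6.** For every $c>0$ there is $C(c)$ such that, if $m\ge N^{C(c)}$, the following holds except on a further event of probability $\varepsilon/8$. Let $\theta\in\mathcal B$, and let $\psi$ be any $C^1$ function with $\|\psi\|_{\mathcal G}\le2m$ and Sobolev norm $\|\psi\|_{H^1(B_{2\rho})}\le P^c$. Then there is a direction $\dot v$ in the decoder's output weights with
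$$\|\dot v\|\le P^{C(c)},\qquad \|\psi-\mathrm dg(v_0)\dot v\|_*\le P^{-c}.$$

*Proof.* Multiply $\psi$ by a smooth cutoff that equals $1$ on $B_\rho$ and is supported in $B_{2\rho}$. Call the product $\psi_0$; its $H^1$ norm is at most $CP^c$. For $\Omega\ge1$, let
$$\psi_\Omega(z)=(2\pi)^{-K}\int\psi_0(y)\int_{\|\omega\|\le\Omega}\cos\langle\omega,z-y\rangle\,d\omega\,dy .$$
Plancherel's theorem gives $\|\psi_0-\psi_\Omega\|_{L^2}\le CP^c/\Omega$.

Put $S=\rho\Omega$ and substitute $\omega=Sw$, so that $\|w\|\le1/\rho$. For $z\in B_\rho$, the number $t=\langle w,z\rangle$ lies in $[-1,1]$. Fix a smooth function $I$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set
$$U_{w,y}(t)=I(t)\cos\big(St-S\langle w,y\rangle\big).$$
By (10),
$$U_{w,y}(t)=\int_{-2}^2(U_{w,y}''-U_{w,y}''')(-b)\,\phi(t+b)\,db .$$
The standard Gaussian density of $(w,b)$ is at least $1/C$ on $\{\|w\|\le1,\ |b|\le2\}$. Dividing by it gives, for $z\in B_\rho$,
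$$\psi_\Omega(z)=\int\psi_0(y)\,\mathbb E_{w,b}\big[\Upsilon(y;w,b)\,\phi(\langle w,z\rangle+b)\big]\,dy .$$
The function $\Upsilon$ does not depend on $\psi$, and $|\Upsilon|\le CS^{K+3}$. On its support, $|\phi(\langle w,z\rangle+b)|\le3$.

Write the initial hidden weights of the decoder as $(w_j,b_j)$, and take
$$\dot a_j=m^{-1/2}\int\psi_0(y)\,\Upsilon(y;w_j,b_j)\,dy .$$
Then $\|\dot v\|\le CS^{K+3}\rho^{K/2}P^c$. The function $\mathrm dg(v_0)\dot v$ is obtained from $\psi_\Omega$ by replacing $\mathbb E_{w,b}$ with the average over neurons.

Let $E(y,z)$ be the error of that average. It has mean zero and variance at most $CS^{2K+6}/m$. By Markov's inequality, except with probability $\varepsilon/8$,
$$\|E\|_{L^2(B_{2\rho}\times B_\rho)}\le\frac{CS^{K+3}\rho^K}{\sqrt{\varepsilon m}} .$$
This event does not depend on $\psi$. On it, Cauchy–Schwarz gives
$$\|\psi-\mathrm dg(v_0)\dot v\|_{L^2(B_\rho)}\le CP^c\Big(\frac1\Omega+\frac{S^{K+3}\rho^K}{\sqrt{\varepsilon m}}\Big).$$
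Choose $\Omega=P^{2c+C}$, and then take $m$ large. Since $\|\mathrm dg(v_0)\dot v\|_{\mathcal G}\le m$, inequality (11) completes the proof. ∎

### C.4 Restricted Convexity and Smoothness

**Proof of Theorem 2.** Item 1 follows from Lemma 4(c).

*Smoothness.* Define
$$H(\theta)=\mathrm d\Phi(\theta)^*\,\mathrm d^2\mathcal E(\Phi(\theta))\,\mathrm d\Phi(\theta).$$
This matrix retains the encoder–decoder interaction and omits the curvature inside each network. Lemmas 4 and 5 bound $\|\nabla\mathcal L\|$ and $\|H\|$ by $P^C$.

For $\theta',\theta''\in B(\theta,r)\subseteq\mathcal B$, let $\theta^y=\theta''+y(\theta'-\theta'')$. Then
$$
\begin{aligned}
\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta'')
={}&\big(\mathrm d\Phi(\theta')-\mathrm d\Phi(\theta'')\big)^*\mathrm d\mathcal E(\Phi(\theta'))\\
&+\mathrm d\Phi(\theta'')^*\int_0^1\mathrm d^2\mathcal E(\Phi(\theta^y))\,\mathrm d\Phi(\theta^y)\,(\theta'-\theta'')\,dy .
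\end{aligned}
$$
The first term has norm at most $P^Cm^{-1/3}\|\theta'-\theta''\|$. In the second, each of the three operators differs from its value at $\theta$ by at most $P^Cr$. This proves Condition 2.

*Restricted convexity.* We may increase $c$ without loss of generality. We have $\|g^*\|\le1$. Differentiating the posterior weights gives $\|\nabla g^*(z)\|\le N^C(1+\|z\|)$. Over the initialization, $\mathbb E\|\nabla_zg(v_0;z)\|_F^2\le DK$. So $\|g(v_0)\|_{H^1(B_{2\rho})}\le P^C$, except with probability $\varepsilon/8$.

Apply Lemma 6 to $\psi=g^*-g(v_0)$, and put $v^*=v_0+\dot v$. The decoder is linear in its output weights, so $\|g(v^*)-g^*\|_*\le P^{-c}$. By Lemma 4(a),
$$\mathrm dg(v)(v-v^*)=g-g^*+\Delta,\qquad \|\Delta\|_*\le P^{-c}+N^Cm^{-1/3}(2R)^2\le2P^{-c}.$$
Conditioning on $z$ now gives
$$
\langle\nabla_v\mathcal L,v-v^*\rangle=\frac1\gamma\mathbb E\langle g-g^*,\,g-g^*+\Delta\rangle
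\ge\Gamma-\frac{\mathbb E\|\Delta\|^2}{2\gamma}\ge\Gamma-P^{-c}.
$$
The failure probabilities add up to at most $\varepsilon/2$. ∎

### C.5 Proof of Theorems 4 and 6

Let $c$ be a large constant, to be fixed at the end. Constants denoted by $C$ do not depend on $c$. Call a quantity *small* if its absolute value is at most $P^{C-c/2}$.

Work on the event of Theorem 2, on which Lemmas 4–6 hold. Let $R_*=P^{C(c)}$ be the bound on $\|\dot v\|$ in Lemma 6. Set
$$\kappa=P^{-c}/R_*^2,\qquad \eta=1/(4\beta^2),$$
and let $T$ be a sufficiently large power of $P$, rounded up.

Since $p\le mN^C$ and $\varsigma=1/m$, we have $\iota\le C\log m$. All hypotheses of Theorem 1 therefore hold when $m$ exceeds a large enough power of $N$. By that theorem and Markov's inequality, with probability at least $1-\varepsilon/2$ the selected iterate lies in $\mathcal B$ and satisfies
$$\|\nabla\mathcal L\|\le\kappa,\qquad H\succeq-\kappa I,\qquad \Gamma\le12P^{-c}/\varepsilon .$$
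By (11), $\|g-g^*\|_*$ is small. We now transfer these conditions to the point $(\mu,\sigma,g^*)$.

*First-order conditions.* By Lemma 4(b), the partial derivatives of $\mathcal E$ in $\mu$ and $s$ are at most $2N\kappa$. Replacing $g$ by $g^*$ changes $\ell$ by at most $\|g-g^*\|\,(\|g-g^*\|+4)/(2\gamma)$. It therefore changes each $F_k(x_i)$ and $h_k(x_i)$ by a small amount.

From now on, $F_k$, $h_k$ and $Q$ are evaluated at $g^*$. By (5), every $F_k(x_i)$ is small. In the shared model,
$$\frac1{\sigma_k}\frac{d\sigma_k}{ds_k}\,(\bar h_k-1)\quad\text{is small.} \tag{12}$$
For large $c$, both parts of Lemma 3 apply. In particular, $\bar h_k-\mathbb Ez_k^2$ is small.

*Second-order conditions.* In the shared model, use the tests of Lemma 1. In the input-dependent model, use those of Lemma 2 with $\sigma_-=\sigma_0$, $\sigma_+=1$ and $A=1+\mathbb Ez_1^2$. In either case, the total mass of the family is at most $N^C$. So are $|\delta|$ and the amplitudes and frequencies of the functions $\psi$.

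For each test, Lemma 4(b) gives a direction $\dot u$ that produces $\dot\mu=\sigma_1\delta e_1$ and $\dot s=0$, with $\|\dot u\|\le N^C$. Lemma 6 gives a direction $\dot v$ that approximates $\psi$. By Lemma 4(a),
$$\|\mathrm dg(v)\dot v-\psi\|_*\le P^{-c}+N^Cm^{-1/3}RR_*,$$
which is small.

The quadratic form of $H$ at $(\dot u,\dot v)$ is (6), evaluated at the decoder $g$ and the direction $\mathrm dg(v)\dot v$. By Cauchy–Schwarz it differs from $Q(\delta,\psi)$ by a small amount. It is also at least $-\kappa(N^C+R_*^2)$. Thus the sum or integral of $Q$ over the family is at least $-\varepsilon_0$ for some small $\varepsilon_0\ge0$.

*Shared variances.* If $\sigma_k\le2\sigma_0$, Lemma 3 gives $\mathbb Ez_k^2\le16n^2G^2\sigma_0^2\le1$. Otherwise,
$$\frac{d\sigma_k}{ds_k}=1-e^{-(\sigma_k-\sigma_0)}\ge\frac{\sigma_0}2,$$
and (12) shows that $\bar h_k-1$ is small. In both cases $\bar h_k\le1+\varepsilon_0$, after enlarging $\varepsilon_0$.

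Lemma 1 now gives $\bar w\le(1+\varepsilon_0)\sqrt{\gamma D}$. Returning from $g^*$ to $g$, we obtain
$$\mathrm{Err}\le(1+\varepsilon_0)\Big(\sqrt{e\gamma D}+(1+\sqrt e)\sqrt{\gamma K}\Big)+\sqrt{2\gamma\Gamma}.$$
For large enough $c$, this proves Theorem 4.

*Input-dependent variances.* Lemma 3 gives $\mathbb Ez_1^2\le4n^2G^2$. For large $c$ it also gives $\bar h_1\le A$. If the MSE at $g^*$ exceeded $2.9/W$, Lemma 2 would give
$$\int Q\,d\Pi\le-0.15\,W^2\le-N^{-C}.$$
This contradicts $\int Q\,d\Pi\ge-\varepsilon_0$ for large $c$. The MSE at $g$ equals the MSE at $g^*$ plus $2\gamma\Gamma$, and $2\gamma\Gamma\le0.1/W$ for large $c$. Hence $\mathrm{MSE}\le3/W$, which proves Theorem 6. ∎
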